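# A short proof of the Kazmi–Rizvi theorem on a split generalized equilibrium problem and a nonexpansive semigroup

Claude

*Autonomous unpublished manuscript*

## Abstract

**Purpose:** We give a short proof of the strong convergence theorem of Kazmi and Rizvi for a split generalized equilibrium problem coupled with a nonexpansive semigroup in real Hilbert spaces.

**Methods:** A fixed fraction of the resolvent residual is subtracted from the squared distance to the expected limit. The resulting quantity obeys one scalar recursion. The semigroup is handled by a single affine function.

**Results:** For monotone bifunctions with everywhere defined resolvents, and provided that a common solution exists, the iteration converges strongly when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\limsup\beta_n<1$, $\liminf r_n>0$, $s_n\to\infty$, $0<\gamma<\bar\gamma/\alpha$ and $0<\delta<2/\|A\|^2$. This contains the theorem of Kazmi and Rizvi.

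**Conclusions:** The proof needs no asymptotic regularity and no division into cases. The original restrictions on the increments of $r_n$ and $s_n$, and the condition $\liminf\beta_n>0$, are unnecessary.

**Keywords:** Split generalized equilibrium problem, Nonexpansive semigroup, Viscosity approximation, Strong convergence

**MSC (2010):** 47J25, 47H20, 65K15, 90C33

## Introduction

In what follows, $C$ and $Q$ are nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and an *$\alpha$-contraction* if it is $\alpha$-Lipschitz with $0<\alpha<1$. A bounded linear operator $B$ on $H_1$ is *strongly positive* with constant $\bar\gamma>0$ if $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

For such a $B$, an $\alpha$-contraction $f$ and $0<\gamma<\bar\gamma/\alpha$, Marino and Xu [1] approximated a fixed point of a nonexpansive mapping $T$ by

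$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Tx_n .$$

A *nonexpansive semigroup* $S=\{T(s):s\ge0\}$ on $C$ consists of nonexpansive self-mappings of $C$ with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits $s\mapsto T(s)x$. We write $\mathrm{Fix}(S)$ for its set of common fixed points. Shimizu and Takahashi [2] approximated such points by means of the averages $\frac1{s_n}\int_0^{s_n}T(s)x_n\,ds$. Viscosity versions of their method are due to Chen and Song [3] and to Plubtieng and Punpaeng [4].

The *equilibrium problem* [5] for a bifunction $G:K\times K\to\mathbb R$ on a nonempty closed convex subset $K$ of a Hilbert space $H$ asks for a point of

$$\mathrm{EP}(G)=\{p\in K: G(p,y)\ge0\ \text{ for all }y\in K\}.$$

For $r>0$ and $v\in H$, the *resolvent* $T_r^Gv$ is the point $u\in K$ such that

$$G(u,y)+\frac1r\langle y-u,u-v\rangle\ge0,\qquad\forall y\in K. \tag{1}$$

Cianciaruso et al. [6] combined resolvents with semigroup averages, and Moudafi [7] considered pairs of equilibrium problems linked by $A$.

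Kazmi and Rizvi [8] brought these problems together. Given bifunctions $F_1,h_1$ on $C$ and $F_2,h_2$ on $Q$, put $G_i=F_i+h_i$. Their *split generalized equilibrium problem* has the solution set

$$\Gamma=\{p\in\mathrm{EP}(G_1):Ap\in\mathrm{EP}(G_2)\},$$

and their main theorem gives the strong convergence, to a point of $\mathrm{Fix}(S)\cap\Gamma$, of the iteration

$$\begin{aligned}
u_n&=T_{r_n}^{G_1}\big(x_n+\delta A^*(T_{r_n}^{G_2}-I)Ax_n\big),\qquad t_n=\frac1{s_n}\int_0^{s_n}T(s)u_n\,ds,\\
x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)t_n .
\end{aligned} \tag{2}$$

Their proof compares consecutive resolvents and consecutive averages, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [9], and then shows that four further residuals tend to zero.

The shortest alternative that we know of is to adapt the subsequence method of Maingé [10], in the form given by Saejung and Yotkaew [11] or by Aoyama and Kohsaka [12]. Aoyama [13] used results of this kind to simplify the proof of a related theorem. For (2), this route uses the lower bound on $\beta_n(1-\beta_n)$ to get $x_n-t_n\to0$ along suitable subsequences. It then needs the asymptotic invariance of the averages [2], the demiclosedness principle, and a lemma on nonmonotone real sequences.

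The proof below omits all four of these steps. It rests on two observations. First, the squared distance to the limit, reduced by a fraction of the resolvent residual, satisfies a recursion whose linear term and residual are evaluated at the *same* iterate. So no iterate has to be shown close to its successor or to $t_n$. Second, membership of a given point in $\mathrm{Fix}(S)$ can be tested by affine functions, and these commute with both the integral and the convex combination in (2).

The other ingredients are known, and we prove them where they are used. Lemma 1 below is standard, and its last part is Minty's argument [14]. Estimate (6) is the usual one for split problems [7,15], and the bound on $(1-\beta_n)I-\alpha_nB$ follows [1]. The telescoping integral comes from the nonlinear ergodic theory of Baillon [16] and of Brézis and Browder [17]. Placing a residual divided by $\alpha_n$ in the error term of a recursion is also a known device (compare [18], and the related argument for equilibrium problems in [19]). The last step is the elementary case of Xu's lemma [20].

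We use without proof only textbook facts about Hilbert spaces and Banach's contraction principle. In particular, a nonexpansive mapping on a closed convex set has a closed convex fixed point set. The metric projection $P_K$ is nonexpansive, and

$$z=P_Kx\iff z\in K\ \text{ and }\ \langle x-z,w-z\rangle\le0\quad\forall w\in K. \tag{3}$$

Strong and weak convergence are written $\to$ and $\rightharpoonup$.

**Assumption 1.** The bifunction $G:K\times K\to\mathbb R$ satisfies:

(i) $G$ is monotone, that is, $G(x,y)+G(y,x)\le0$ for all $x,y\in K$;

(ii) problem (1) has a solution for every $r>0$ and $v\in H$.

Part (ii) only says that the mappings appearing in (2) exist. Its relation to the hypotheses of [8] is explained in Corollary 1 and Remark 1.

**Lemma 1.** *Under Assumption 1, the solution $T_r^Gv$ of (1) is unique, and the following hold.*

(i) *$T_r^G$ is nonexpansive and $\mathrm{Fix}(T_r^G)=\mathrm{EP}(G)$.*

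(ii) *$\langle T_r^Gv-p,\ v-T_r^Gv\rangle\ge0$ for all $v\in H$ and $p\in\mathrm{EP}(G)$.*

(iii) *If $v_n\rightharpoonup w$, $v_n-T_{r_n}^Gv_n\to0$ and $\liminf r_n>0$, then $w\in\mathrm{EP}(G)$.*

*Proof.* Let $u$ and $u'$ solve (1) for the data $(r,v)$ and $(r',v')$. Test each inequality at the other solution and add. Monotonicity gives

$$\Big\langle u-u',\ \frac{v-u}{r}-\frac{v'-u'}{r'}\Big\rangle\ge0. \tag{4}$$

For $r=r'$ this reads $\|u-u'\|^2\le\langle u-u',v-v'\rangle$, which yields uniqueness and nonexpansiveness. For $u=v$, inequality (1) says exactly that $v\in\mathrm{EP}(G)$. This proves (i), and (ii) is (4) with $u'=v'=p$.

For (iii), use (4) with $(r,v)=(r_n,v_n)$ and $(r',v')=(1,w)$. Since $T_{r_n}^Gv_n\rightharpoonup w$ and $(v_n-T_{r_n}^Gv_n)/r_n\to0$, we obtain $-\|w-T_1^Gw\|^2\ge0$ in the limit. Now apply (i). $\square$

## Methods

We prove convergence under weaker hypotheses than those of [8], and then recover the original statement.

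**Theorem 1.** *Let $G_1$ on $C$ and $G_2$ on $Q$ satisfy Assumption 1, and let $S$ be a nonexpansive semigroup on $C$ with $\Theta:=\mathrm{Fix}(S)\cap\Gamma\ne\emptyset$. Let $f:H_1\to H_1$ be an $\alpha$-contraction, and let $B$ be self-adjoint and strongly positive with constant $\bar\gamma$. Let $0<\gamma<\bar\gamma/\alpha$, $\delta>0$ and $\delta\|A\|^2<2$. Suppose that $\alpha_n\in(0,1)$, $\beta_n\in[0,1)$ and $r_n,s_n>0$ satisfy*

(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$\limsup_n\beta_n<1$;*

(iii) *$\liminf_n r_n>0$ and $s_n\to\infty$.*

*Then, for every $x_0\in H_1$, the sequence $\{x_n\}$ defined by (2) converges strongly to the unique point $z$ with $z=P_\Theta(I-B+\gamma f)z$.*

*Proof.* **The limit.** By Lemma 1(i), $\Theta$ is closed and convex. Put $\mu=\bar\gamma-\gamma\alpha>0$. The mapping $D=B-\gamma f$ is Lipschitz, say with constant $k$, and $\langle Dx-Dy,x-y\rangle\ge\mu\|x-y\|^2$. For small $\lambda>0$, the mapping $P_\Theta(I-\lambda D)$ is therefore Lipschitz with constant $(1-2\lambda\mu+\lambda^2k^2)^{1/2}<1$, so it has a unique fixed point $z$. By (3), the fixed point equation means that $z\in\Theta$ and

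$$\langle q,w-z\rangle\le0\quad\forall w\in\Theta,\qquad\text{where }q=\gamma f(z)-Bz. \tag{5}$$

This condition does not involve $\lambda$, so $z$ is also the unique fixed point for $\lambda=1$.

**The recursion.** Set

$$e_n=(I-T_{r_n}^{G_2})Ax_n,\qquad v_n=x_n-\delta A^*e_n,\qquad \rho_n=\|v_n-u_n\|^2+\delta(2-\delta\|A\|^2)\|e_n\|^2,$$

so that $u_n=T_{r_n}^{G_1}v_n$. Lemma 1(ii) gives $\langle u_n-z,v_n-u_n\rangle\ge0$ and $\langle Ax_n-Az,e_n\rangle\ge\|e_n\|^2$. Hence

$$\|u_n-z\|^2+\|v_n-u_n\|^2\le\|v_n-z\|^2\le\|x_n-z\|^2-2\delta\|e_n\|^2+\delta^2\|A\|^2\|e_n\|^2,$$

that is,

$$\|u_n-z\|^2\le\|x_n-z\|^2-\rho_n. \tag{6}$$

Moreover, $\|T(s)u_n-z\|\le\|u_n-z\|$ for all $s$, and so $\|t_n-z\|\le\|u_n-z\|$.

After discarding finitely many indices, we may choose $c\in(0,1)$ with $\beta_n+\alpha_n\|B\|\le1-c$ for all $n$. The self-adjoint operator $B_n=(1-\beta_n)I-\alpha_nB$ then satisfies $cI\le B_n\le\kappa_nI$, where $\kappa_n=1-\beta_n-\alpha_n\bar\gamma$. Leaving aside the trivial case $H_1=\{0\}$, we get $c\le\|B_n\|\le\kappa_n$. By (2),

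$$x_{n+1}-z-\alpha_nq=\alpha_n\gamma\big(f(x_n)-f(z)\big)+\beta_n(x_n-z)+B_n(t_n-z),$$

and therefore

$$\|x_{n+1}-z-\alpha_nq\|\le(\alpha_n\gamma\alpha+\beta_n)\|x_n-z\|+\kappa_n\|u_n-z\|. \tag{7}$$

The two coefficients on the right are positive, and their sum is $1-\mu\alpha_n<1$. In view of (6),

$$\|x_{n+1}-z\|\le(1-\mu\alpha_n)\|x_n-z\|+\alpha_n\|q\|\le\max\{\|x_n-z\|,\ \|q\|/\mu\}.$$

Thus $x_n$, $f(x_n)$, $t_n$ and $T(s)u_n$ are bounded, uniformly in $n$ and $s$.

Now square (7), and use the convexity of the square, (6) and $\kappa_n\ge c$:

$$\begin{aligned}
\|x_{n+1}-z\|^2-2\alpha_n\langle q,x_{n+1}-z\rangle&\le(\alpha_n\gamma\alpha+\beta_n)\|x_n-z\|^2+\kappa_n\|u_n-z\|^2\\
&\le(1-\mu\alpha_n)\big(\|x_n-z\|^2-c\rho_n\big).
\end{aligned}$$

In terms of

$$a_n=\|x_n-z\|^2-c\rho_n,\qquad\theta_n=2\langle q,x_n-z\rangle-\frac{c\rho_n}{\alpha_{n-1}},$$

this says that

$$a_{n+1}\le(1-\mu\alpha_n)a_n+\alpha_n\theta_{n+1}. \tag{8}$$

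**The error term.** We claim that $\limsup\theta_n\le0$. Otherwise there are $\varepsilon>0$ and an infinite set $N$ of indices along which $\theta_n\ge\varepsilon$ and $x_n$ converges weakly to some $w$. Then $2\langle q,w-z\rangle\ge\varepsilon$. This contradicts (5) once we show that $w\in\Theta$.

Along $N$ we have $c\rho_n\le2\alpha_{n-1}\langle q,x_n-z\rangle\to0$. Hence, along $N$, $e_n\to0$, $v_n-u_n\to0$, $v_n\rightharpoonup w$ and $Ax_n\rightharpoonup Aw$. Lemma 1(iii), applied to $v_n$ and to $Ax_n$, gives $w\in\Gamma$. In particular, $w\in C$.

Next fix $\tau\ge0$, let $n$ range over all indices again, and put

$$\varphi(x)=\|x-T(\tau)w\|^2-\|x-w\|^2,\qquad g_n(s)=\|T(s)u_n-T(\tau)w\|^2 .$$

The function $\varphi$ is continuous and affine on $H_1$, and $0\le g_n(s)\le M$ for some constant $M$. Since $T(\tau)$ is nonexpansive, $g_n(s+\tau)\le\|T(s)u_n-w\|^2$. Consequently,

$$\varphi(t_n)=\frac1{s_n}\int_0^{s_n}\varphi(T(s)u_n)\,ds\le\frac1{s_n}\int_0^{s_n}\big(g_n(s)-g_n(s+\tau)\big)\,ds\le\frac{\tau M}{s_n}\to0.$$

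By (2), $x_{n+1}-\beta_nx_n-(1-\beta_n)t_n=\alpha_n(\gamma f(x_n)-Bt_n)\to0$, so

$$\varphi(x_{n+1})\le\beta_n\varphi(x_n)+o(1). \tag{9}$$

The number $\ell=\limsup_n\varphi(x_n)$ is finite, and weak convergence along $N$ gives

$$\ell\ge\varphi(w)=\|w-T(\tau)w\|^2\ge0.$$

Since $0\le\beta_n\le1-c$, inequality (9) yields $\ell\le(1-c)\ell$. Thus $\ell=0$ and $T(\tau)w=w$. As $\tau$ was arbitrary, $w\in\Theta$, and the claim follows.

**Convergence.** Let $\varepsilon>0$. For all large $n$ we have $\theta_{n+1}\le\mu\varepsilon$, and then (8) gives

$$a_{n+1}-\varepsilon\le(1-\mu\alpha_n)(a_n-\varepsilon).$$

Because $\sum\alpha_n=\infty$, the products $\prod_{n\ge m}(1-\mu\alpha_n)$ vanish, and so $\limsup a_n\le\varepsilon$. By (6), $a_n\ge(1-c)\|x_n-z\|^2$. Hence $x_n\to z$. $\square$

The first consequence is the main theorem of [8].

**Corollary 1** ([8, Theorem 1]). *Let $F_1,h_1$ on $C$ and $F_2,h_2$ on $Q$ be monotone, nonnegative on the diagonal, and convex and lower semicontinuous in the second variable. In the first variable, let each $F_i$ be upper hemicontinuous and each $h_i$ upper semicontinuous. Let $S$, $\Theta\neq\emptyset$, $B$ and $\gamma$ be as in Theorem 1, where now $f:C\to C$ is an $\alpha$-contraction. Let $0<\delta<1/L$, where $L$ is the spectral radius of $A^*A$. Suppose that $\alpha_n,\beta_n\in(0,1)$ and $r_n,s_n>0$ satisfy (i)–(iii). Then every sequence generated by (2) from $x_0\in C$ converges strongly to $z=P_\Theta(I-B+\gamma f)z$.*

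*The remaining hypotheses of [8] may be omitted. These are a coercivity condition, the upper semicontinuity of $F_2$, and*

$$\frac{\bar\gamma}{\alpha}<\gamma+\frac1\alpha,\qquad\liminf_n\beta_n>0,\qquad r_{n+1}-r_n\to0,\qquad\frac{s_{n+1}-s_n}{s_{n+1}}\to0.$$

*Proof.* Each $G_i=F_i+h_i$ is monotone, vanishes on the diagonal, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. For any such bifunction, (1) is solvable for all $r>0$ and $v$, by the classical existence theorem of Blum and Oettli [5] (see [21, Lemma 2.12]). So Assumption 1 holds. Also $L=\|A\|^2$. Apply Theorem 1 to the $\alpha$-contraction $f\circ P_C$, which agrees with $f$ wherever $f$ is defined. $\square$

**Remark 1.** Two points in the statement of [8] need interpretation, and neither restricts the result.

(a) The recursion (2) need not remain in $C$. With $f:C\to C$, one must either suppose that it does or extend $f$ to an $\alpha$-contraction on $H_1$. Theorem 1 covers both readings.

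(b) In [8, Assumption 1], the convexity of $h$ is printed in the first variable. This appears to be a misprint. Indeed, $F=0$ and $h(x,y)=x^2-y^2$ on $[-1,1]$ satisfy the printed conditions, but (1) has no solution for $v=0$: the choice $y=-u$ forces $u=0$, and then $y=1$ fails. Under either reading, the theorem of [8] presupposes resolvents defined on $H_1$ and $H_2$. This and monotonicity are all that Theorem 1 asks of the bifunctions.

The second consequence concerns the iteration of Cianciaruso et al. [6].

**Corollary 2.** *Let $F$ on $C$ satisfy Assumption 1, and let $S$ be a nonexpansive semigroup on $C$ with $\Theta:=\mathrm{Fix}(S)\cap\mathrm{EP}(F)\ne\emptyset$. With $f$, $B$, $\gamma$, $\alpha_n$, $r_n$, $s_n$ and $x_0$ as in Theorem 1, the sequence*

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)\frac1{s_n}\int_0^{s_n}T(s)T_{r_n}^Fx_n\,ds$$

*converges strongly to $z=P_\Theta(I-B+\gamma f)z$.*

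*Proof.* Use Theorem 1 with $G_1=F$, $Q=H_2=H_1$, $G_2=0$, $A=0$, $\delta=1$ and $\beta_n=0$. $\square$

## Results and discussion

The convergence proof consists of the monotonicity inequality (4), the recursion (8) and the affine estimate (9). The existence theorem for resolvents is quoted only in Corollary 1, to confirm that the algorithm is defined. It is taken from the literature in [8] as well.

In comparison with [8], we make no estimate of $u_{n+1}-u_n$, $t_{n+1}-t_n$ or $x_{n+1}-x_n$. Suzuki's lemma, the resolvent comparison lemma, the Shimizu–Takahashi lemma and Opial's condition are not used.

In comparison with the method of [10–12], we do not select indices at which the distance to $z$ increases, and we do not separate monotone from nonmonotone behavior. Nor do we need $x_n-t_n\to0$ or $T(\tau)t_n-t_n\to0$, even along a subsequence.

That method can also be expected to remove the increment conditions on $r_n$ and $s_n$. The removal of $\liminf\beta_n>0$ comes from the two observations made in the Introduction, since that condition serves only to bring $x_n$ and $t_n$ together. This is why Corollary 2 is a special case of Theorem 1. The corresponding corollary in [8] is obtained by setting $\beta_n=0$, which the theorem there does not allow.

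## Conclusions

The theorem of Kazmi and Rizvi follows from one elementary lemma on resolvents and one scalar recursion. For monotone bifunctions with everywhere defined resolvents and a nonempty common solution set, the same argument gives strong convergence under conditions (i)–(iii) of Theorem 1. It allows irregular sequences $r_n$ and $s_n$, vanishing $\beta_n$, and every step size $\delta>0$ with $\delta\|A\|^2<2$.

## References

1. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43–52 (2006)
2. Shimizu, T, Takahashi, W: Strong convergence to common fixed points of families of nonexpansive mappings. J. Math. Anal. Appl. **211**, 71–83 (1997)
3. Chen, R, Song, Y: Convergence to common fixed point of nonexpansive semigroups. J. Comput. Appl. Math. **200**, 566–575 (2007)
4. Plubtieng, S, Punpaeng, R: Fixed point solutions of variational inequalities for nonexpansive semigroups in Hilbert spaces. Math. Comput. Model. **48**, 279–286 (2008)
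5. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123–145 (1994)
6. Cianciaruso, F, Marino, G, Muglia, L: Iterative methods for equilibrium and fixed point problems for nonexpansive semigroups in Hilbert spaces. J. Optim. Theory Appl. **146**, 491–509 (2010)
7. Moudafi, A: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275–283 (2011)
8. Kazmi, KR, Rizvi, SH: Iterative approximation of a common solution of a split generalized equilibrium problem and a fixed point problem for nonexpansive semigroup. Math. Sci. **7**, 1 (2013)
9. Suzuki, T: Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals. J. Math. Anal. Appl. **305**, 227–239 (2005)
10. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
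11. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
12. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
13. Aoyama, K: Approximation of fixed points of nonexpansive mappings and quasinonexpansive mappings in a Hilbert space. arXiv:1709.08901 (2017)
14. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
15. Byrne, C, Censor, Y, Gibali, A, Reich, S: The split common null point problem. J. Nonlinear Convex Anal. **13**, 759–775 (2012)
16. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A **280**, 1511–1514 (1975)
17. Brézis, H, Browder, FE: Nonlinear ergodic theorems. Bull. Amer. Math. Soc. **82**, 959–961 (1976)
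18. Yao, Y, Liou, YC, Postolache, M: Self-adaptive algorithms for the split problem of the demicontractive operators. Optimization **67**, 1309–1319 (2018)
19. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. Preprint, arXiv:2612.09454 (2026)
20. Xu, HK: Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, 240–256 (2002)
21. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
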